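# Un-hashing Many Bloom Filters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Physical analytics systems often keep one Bloom filter per day or location, and later ask how many devices belong to exactly $t$ of the $n$ recorded sets. We determine how accurately hash collisions can be undone in this task when $n$ is large. We consider unflipped filters of $m$ bits that share one truly random hash function, with at most $N=\Lambda m$ items in the union. For $C\sqrt m\le N\le m$, the minimax error in the max norm is $\Theta(N/\sqrt m)$. For $1\le\Lambda\le c\ln m$, it is $e^{2\Lambda}\sqrt m$ up to powers of $\Lambda$, whereas a single filter allows $e^{\Lambda/2}\sqrt m$. Here $c$ is a small and $C$ a large absolute constant. The upper bounds hold for every $n$, and the lower bounds as soon as $n\ge C\lceil\Lambda\rceil^3$. When the filter of the union is at most a fixed fraction below one half full, a form of inclusion–exclusion is optimal and can be evaluated by sampling in linear time. At load 3, the same formula can be exponentially wrong. Our estimator for heavy loads is therefore different, and it is not computationally efficient.

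**Keywords:** Bloom Filters, Distinct Counting, Cardinality Set Intersection, Minimax Estimation, Decompounding.

## 1 Introduction

Wi-Fi analytics describes a crowd through the sets of devices observed at various places and times. Alaggan, Cunche, and Gambs [1] store each set in a randomly flipped Bloom filter and estimate the *$t$-out-of-$n$ distinct counts*, which are the numbers of devices in exactly $t$ sets. Their method has an *un-flipping step*, which removes the privacy noise, and an *un-hashing step*, which converts bit statistics into counts.

The second step is a problem even without privacy noise, since two occasional visitors who share a bit position look like one frequent visitor. The estimator of [1] has a bias of order $N^2/m$, where $N\le m$ is the number of devices and $m$ the filter size. Their inclusion–exclusion baseline corrects for collisions, but combines $2^n$ noisy estimates. This raises a question: *does the number of sets limit the accuracy of un-hashing?*

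We show that it does not for loads $\Lambda=N/m$ up to a small multiple of $\ln m$. For one shared truly random hash function and any $n\ge C\lceil\Lambda\rceil^3$, the minimax error $R$ satisfies

$$R=\Theta(N/\sqrt m)\qquad\text{if } C\sqrt m\le N\le m,$$

$$c\,\Lambda^{-3/4}e^{2\Lambda}\sqrt m\;\le\; R\;\le\; C\,\Lambda^{5/2}e^{2\Lambda}\sqrt m\qquad\text{if } 1\le\Lambda\le c\ln m .$$

The upper bounds also hold for smaller $n$. Thus $O(N)$ bits per filter give error $O(\sqrt N)$ for any number of sets, while the estimator of [1] needs order $N^{3/2}$ bits. There is nevertheless a price for having many sets. The exponent $2\Lambda$ is four times the exponent $\Lambda/2$ of linear counting on one set [17].

Section 2 describes the model. Section 3 treats light loads and shows why inclusion–exclusion cannot be used in general. Section 4 gives the estimator for heavy loads and the lower bound. We then discuss flipped filters in Section 5, review related work in Section 6 and conclude in Section 7. The proofs are in the appendices.

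## 2 Background

Throughout, $m\ge2$, and $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

### 2.1 Bloom Filters and Distinct Counts

Fix sets $s_1,\dots,s_n$ whose union has at most $N$ items. The *signature* of item $i$ is $A_i=\{l: i\in s_l\}$. As in [1, Section 4], one hash function, shared by all the filters, sends the items independently and uniformly to $[m]$. The *column* $X_j\subseteq[n]$ lists the filters whose bit $j$ is one. It is the union of the signatures hashed to $j$. We call $\Lambda=N/m$ the *load*.

**Definition 2.1** (Minimax error). Let $T_t$ be the number of items with $|A_i|=t$, and $T=(T_1,\dots,T_n)$. Then $R(n,N,m)$ is the infimum of the $r$ for which some estimator achieves $\|\widehat T-T\|_\infty\le r$ with probability at least $3/4$, for every such family of sets. The estimator knows $n,N,m$ and sees only the columns.

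### 2.2 The Union Algebra

Let $\mathcal A$ be the space of complex measures on the subsets of $[n]$, with the product $\delta_A\delta_B=\delta_{A\cup B}$ and the unit $1=\delta_\emptyset$. This is the classical Möbius algebra. The norm $\|x\|=\sum_A|x(A)|$ is submultiplicative. The maps $\chi_S(x)=\sum_{A\subseteq S}x(A)$ are multiplicative, and together they determine $x$ by Möbius inversion. Define

$$V=\sum_i(\delta_{A_i}-1),\qquad (\Pi x)_t=\sum_{|A|=t}x(A)\quad(1\le t\le n).$$

Then $T=\Pi V$, $\Pi1=0$ and $\|\Pi x\|_2\le\|x\|$. Since each $\delta_A$ is idempotent, the law of one column is exactly

$$\mu=\prod_i\Big(1+\frac{\delta_{A_i}-1}{m}\Big)=e^{\kappa V},\qquad \kappa=-\ln(1-1/m).\tag{1}$$

Un-hashing therefore means estimating $\Pi\log\mu$. When $n$ is large, all the nonempty columns may be distinct, so $\mu$ itself cannot be learned in norm.

## 3 Un-hashing at Light Load

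### 3.1 The Harmonic Estimator

Let $z_S$ be the number of columns contained in $S$, that is, the number of zeros in the OR of the filters outside $S$. Let $Z=z_\emptyset$ and $W=m-Z$, and let $H_z$ be the $z$th harmonic number.

**Definition 3.1** (Harmonic estimator). Define $\widehat V\in\mathcal A$ by $\chi_S(\widehat V)=-m(H_m-H_{z_S})$ for all $S$, and let $\widehat T=\Pi\widehat V$.

This is inclusion–exclusion applied to the martingale estimates [7, 15] of all the unions. With $X_J=\bigcup_{j\in J}X_j$, and $J$ ranging over sets of nonempty columns, Appendix A shows that

$$\widehat T=m\sum_{k=1}^{W}\frac{(-1)^{k-1}}{k\binom{Z+k}{k}}\sum_{|J|=k}\Pi\,\delta_{X_J}.\tag{2}$$

Up to a scalar factor, the term $k=1$ is the estimator of [1].

### 3.2 Utility Analysis

**Theorem 3.2** (Light load). *Let $N\le m$ and $0<\gamma<1$, and let $\mathcal E$ be the event $W\le(1-\gamma)m/2$. For every $n$, the harmonic estimator is unbiased, and*

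$$\mathbb E\big[\|\widehat T-T\|_2^2\,\mathbf 1_{\mathcal E}\big]\le \frac{8N^2}{\gamma^2m}.$$

*On $\mathcal E$, it can be approximated by sampling in expected time $O(mn/\gamma)$, with additional mean squared error at most $4N^2/(\gamma^2m)$.*

If $N\le m/4$, then $\mathcal E$ always holds with $\gamma=1/2$. At any fixed load below $\ln2$, it holds for a suitable $\gamma$ with probability tending to one.

### 3.3 Limitations

Some restriction on the load is necessary.

**Proposition 3.3** (Failure of inclusion–exclusion). *For $N=3m$, there are families of $2^{O(m)}$ sets on which the harmonic estimator has $\|\widehat T-T\|_\infty\ge e^{cm}$ with probability tending to one as $m\to\infty$.*

## 4 Un-hashing at Heavy Load

We construct a polynomial that approximates the logarithm near $\mu$, and evaluate it by a U-statistic. The polynomial depends on rough information about $V$, which a few pilot columns supply.

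### 4.1 A Polynomial Logarithm

Order the subsets of $[n]$ by size, breaking ties in a fixed way. Taking a union never moves a set backwards in this order, so the logarithm can be computed from left to right. A plan says where to pause.

**Definition 4.1** (Plan). A *plan* $P$ is a finite multiset of subsets of $[n]$. Its *gaps* are the possibly empty intervals of the order before, between and after its distinct members. It is *good* for $\omega\in\mathcal A$ if:

- the restriction of $\omega$ to each gap has norm at most $1/100$;
- each member $A$, of multiplicity $k$, has $|\omega(A)|\le k/100$.

Adding members to a good plan keeps it good.

**Lemma 4.2** (Polynomial logarithm). *Given a plan $P$, a number $\lambda\ge1$ and an integer $q\ge30\lambda$, there is a polynomial map $F_P:\mathcal A\to\mathcal A$, with real coefficients and degree at most $10^3q^2e^\lambda16^{|P|}$, that has the following property. Let $\omega=\nu-\|\nu\|1$, with $\nu\ge0$ and $\|\nu\|\le\lambda$, and let $\mu=e^\omega$. If $P$ is good for $\omega$, then*

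$$\|F_P(\mu)-\omega\|\le2^{2-q},\qquad \|F_P(\xi)-F_P(\mu)\|\le1\quad\text{whenever }\|\xi-\mu\|\le e^{-2\lambda}/200.$$

The large degree will only limit the range of admissible loads. The error will be governed by the radius $e^{-2\lambda}/200$.

### 4.2 Evaluating a Polynomial on the Columns

Write a polynomial map as $F(\xi)=\sum_kF_k(\xi,\dots,\xi)$, with each $F_k$ symmetric and $k$-linear. Given $\xi_1,\dots,\xi_m\in\mathcal A$, let $U[F]$ be the sum over $k$ of the average of $F_k(\xi_{j_1},\dots,\xi_{j_k})$ over tuples of distinct indices. For unflipped filters we take $\xi_j=\delta_{X_j}$. The next lemma accounts for the dependence between columns.

**Lemma 4.3** (U-statistics under hashing). *Hash at most $N$ items to $m$ columns, where $N\ge m$. Let each real measure $\xi_j$ be generated from $X_j$ with independent randomness, with conditional mean $\delta_{X_j}$ and $\|\xi_j\|\le B$. Let $F$ have real coefficients and degree at most $D$. Suppose that $\|F(\xi)-F(\mu)\|\le1$ whenever $\|\xi-\mu\|\le\rho$, where $0<\rho\le1$. For an integer $p\ge1$, put $a=100pB\sqrt N/(\rho m)$. If $aD\le1/2$, then*

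$$\Big(\mathbb E\,\big\|\Pi\big(U[F]-F(\mu)\big)\big\|_2^{2p}\Big)^{1/(2p)}\le8a .$$

### 4.3 Upper Bound

We cannot tell which plan is good. However, the multiset sum $P+Q$ is good as soon as one of the two plans is, and a min–max rule exploits this.

**Algorithm 1** (Un-hashing at heavy load)

1. Set $\lambda=\Lambda+1$ and $q=\lceil30\lambda+\log_2m\rceil$.
2. Reserve $m_0=\lceil10^8\Lambda e^{2\Lambda}\rceil$ pilot columns. Set $m'=m-m_0$ and $\kappa'=-\ln(1-1/m')$.
3. Let $\mathcal P$ consist of the plans of size at most $1300\Lambda$ whose members are pilot columns or $\emptyset$.
4. For all $P,Q\in\mathcal P$, compute $\widehat T^{PQ}=\Pi\,U[F_{P+Q}]/\kappa'$ on the other $m'$ columns.
5. Output $\widehat T_t=\min_P\max_Q\widehat T^{PQ}_t$ for each $t$.

**Theorem 4.4** (Upper bound). *If $1\le\Lambda\le c\ln m$, then for every $n$ Algorithm 1 achieves $\|\widehat T-T\|_\infty\le C\Lambda^{5/2}e^{2\Lambda}\sqrt m$ with probability at least $3/4$.*

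### 4.4 Lower Bound

A heavy background of items that belong to a single set hides whether a few other items belong to an even or an odd number of sets.

**Theorem 4.5** (Lower bound). *Let $C\sqrt m\le N\le m\ln m$ and $n\ge C\lceil\Lambda\rceil^3$. Then*

$$R(n,N,m)\ge\begin{cases}cN/\sqrt m&\text{if }\Lambda\le1,\\ c\,\Lambda^{-1/2}\min\{m,\ \Lambda^{-1/4}e^{2\Lambda}\sqrt m\}&\text{if }\Lambda\ge1.\end{cases}$$

The bounds in the introduction follow. For $N\le m/4$, use Theorem 3.2 and Markov's inequality. For $m/4<N\le m$, use Theorem 4.4 at load 1, or the trivial bound $R\le N$ if $m$ is bounded. For $1\le\Lambda\le c\ln m$, use Theorem 4.4. Theorem 4.5 supplies the lower bound in each case.

## 5 Discussion

**Flipped filters.** At light load, the same tools apply to the private filters of [1].

**Corollary 5.1** (Flipped filters). *Flip every bit independently with probability $(1-\eta)/2$, where $\eta\in(0,1]$ is known. If $N\le m/8$ and $\eta^{-n}\le c\sqrt m/\ln m$, some estimator satisfies $\mathbb E\|\widehat T-T\|_2^2\le C\eta^{-2n}m$.*

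For fixed $n$ and $\eta$, the bound of [1, Lemma 4.5] has order $N^2/m+\sqrt m$, which is at best $N^{2/3}$. Taking $m=8N$ in the corollary gives $O(\eta^{-n}\sqrt N)$. For fixed $n$, the order $\sqrt N$ would also follow from the delta method. The corollary shows that un-hashing adds no further dependence on $n$.

**Other statistics.** The upper bounds use only $\Pi1=0$ and $\|\Pi x\|_2\le\|x\|$. They therefore hold for any fixed grouping of the regions of the Venn diagram, and in particular for the size of any fixed set expression.

**Capacity.** Linear counting on one set has polynomially small relative error up to any load $(1-\gamma)\ln m$, for fixed $\gamma>0$. With many sets, Theorem 4.5 rules this out at load $\frac14\ln m$, and Theorem 4.4 achieves it at load $c\ln m$. Our constant $c$ is very small, and we do not prove that $1/4$ is the threshold.

## 6 Related Work

Whang, Vander-Zanden, and Taylor [17] analyzed linear counting, whose standard deviation is about $\sqrt{m(e^\Lambda-\Lambda-1)}$. Intersections of Bloom filters were studied in [13, 14], and Ertl [10] treats pairs of HyperLogLog sketches. Huang et al. [12] estimate persistent counts from bitwise sums of bitmaps. The closest work is [1], which builds on the un-flipping step of [2]. We know of no earlier bound for Bloom filters that removes the $N^2/m$ bias uniformly in $n$. Coordinated samples [8] also handle arbitrary set expressions, but they store hash values that identify the items across sets.

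Equation (1) makes un-hashing an instance of *decompounding*, which Buchmann and Grübel [5] introduced on the real line. The logarithmic series and a threshold at $\ln 2$ appear in their work. For real jumps, Trabs [16] derived information bounds involving the inverse of the observed law. Coca [6] attained them for distribution functions, asymptotically and for a fixed jump law. Here the operation is union, the columns are dependent, and the guarantees are uniform over all signatures and over a growing range of loads.

Several of our tools are borrowed. Lemma 4.2 adapts Newton's method for power series [4], and Lemma 4.3 starts from Hoeffding's decomposition [11]. The min–max rule is in the spirit of selection by pairwise tests [3]. Unbiased estimation of polynomial approximations and moment-matching priors are standard in functional estimation [18].

## 7 Conclusion

For loads up to a small multiple of $\ln m$, any number of Bloom filters can be un-hashed, and the optimal error for many sets grows as $e^{2\Lambda}$ up to powers of $\Lambda$. It remains open whether this accuracy extends to loads near $\frac14\ln m$, and whether an efficient estimator attains it at heavy load.

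## A Proofs for the Harmonic Estimator

*Proof of Equation (2).* For $w=z_S-Z$, the binomial theorem and the beta integral give

$$H_{Z+w}-H_Z=\int_0^1(1-y)^Z\,\frac{1-(1-y)^w}{y}\,dy=\sum_{k\ge1}\frac{(-1)^{k-1}}{k\binom{Z+k}{k}}\binom wk .$$

Moreover, $\binom wk=\sum_{|J|=k}\chi_S(\delta_{X_J})$. This identifies $\widehat V+m(H_m-H_Z)1$ under every $\chi_S$, and applying $\Pi$ gives (2). □

*Proof of Theorem 3.2.* Insert the items one at a time, starting from $\widehat V=0$. Before an insertion, let $\hat\mu$ be the empirical law of the columns. Some column is empty because $N\le m$. Hence $\chi_S(\hat\mu)=z_S/m>0$ for all $S$, and $\hat\mu$ is invertible.

Suppose that an item of signature $A$ lands in a column with content $X$. Then $z_S$ drops by one exactly when $X\subseteq S$ and $A\not\subseteq S$, in which case $\chi_S(\widehat V)$ changes by $-m/z_S$. Comparing under every $\chi_S$, the increment of $\widehat V$ is

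$$(\delta_A-1)\,\delta_X\,\hat\mu^{-1}.$$

Its conditional mean is $\delta_A-1$, since $X$ has law $\hat\mu$. This proves unbiasedness.

Stop the resulting martingale once more than $(1-\gamma)m/2$ columns are nonempty. Before stopping, $\|1-\hat\mu\|\le1-\gamma$, so $\|\hat\mu^{-1}\|\le1/\gamma$. The increment then differs from its value at $X=\emptyset$ by at most $4/\gamma$ in norm. At insertion $i$, we have $\Pr[X\ne\emptyset]\le(i-1)/m$. The conditional variance of the increment of $\widehat T$ is thus at most $16(i-1)/(\gamma^2m)$. Summing gives the error bound, because no stopping occurs on $\mathcal E$.

For the last claim, assume $W\ge1$ and put $a_k=\binom Wk/\big(k\binom{Z+k}k\big)$. On $\mathcal E$, we have $a_1\le2W/m$ and $ka_k\le a_1(1-\gamma)^{k-1}$. Draw $k$ with probability proportional to $a_k$, draw a uniform $J$ of size $k$, and return

$$(-1)^{k-1}\,m\Big(\sum_la_l\Big)\Pi\delta_{X_J}.$$

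This vector has mean (2) and norm at most $2N/\gamma$. The expected value of $k$ is at most $1/\gamma$. Averaging $m$ draws proves the claim. □

*Proof of Proposition 3.3.* Choose independent fair bits $\beta_I$ for the nonempty $I\subseteq[N]$, and put $\beta_\emptyset=0$. Möbius inversion of $\sum_{G\subseteq S}y_G=\beta_{[N]}-\beta_{[N]\setminus S}$ gives integers with $y_\emptyset=0$, $|y_G|\le2^N$ and $\sum_{G\cap I\ne\emptyset}y_G=\beta_I$. Take as the family $2^{N+1}+y_G$ copies of each nonempty $G\subseteq[N]$. Then

$$\Big|\bigcup_{i\in I}A_i\Big|=2^{N+1}\big(2^N-2^{N-|I|}\big)+\beta_I .$$

It follows that $\widehat T$ has at most $2N$ nonzero coordinates. It also follows that, given the hash function, the signs $(-1)^{|X_J|}$ in (2) are independent and uniform.

With probability $1-o(1)$, we have $Z\ge m/25$ and $W\ge18Z$, since $Z/m\to e^{-3}$. The terms $k=Z$ then contribute to $\sum_t(-1)^t\widehat T_t$ at least $18^Z$ independent signs, with coefficients of magnitude at least $4^{-Z}$.

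By Erdős's lemma [9], a sum of $M$ independent signs with coefficients of magnitude at least $b$ lies in a given interval of length $2y$ with probability $O((1+y/b)/\sqrt M)$. For $y=(9/8)^{m/100}$, this probability is $O(y(8/9)^{Z/2})=o(1)$. So $\|\widehat T\|_\infty\ge y/(2N)$ with probability $1-o(1)$, whereas $\|T\|_\infty\le N$. By averaging, this holds for some fixed $\beta$. □

## B Proof of the Polynomial Logarithm

*Proof of Lemma 4.2.* Put $E_r(x)=\sum_{k=0}^rx^k/k!$ and $L_r(x)=-\sum_{k=1}^r(1-x)^k/k$. Integrating the derivative of $y\mapsto e^{yx}E_r(-yx)$ over $[0,1]$ gives

$$\|e^xE_r(-x)-1\|\le e^{\|x\|}\,\|x\|^{r+1}/(r+1)!.\tag{3}$$

For an initial segment $I$ of the order, let $\pi_I$ be restriction to $I$. The complement of $I$ is closed under supersets, so the kernel of $\pi_I$ is an ideal. In particular, $\pi_I(e^xy)=\pi_I(e^{\pi_Ix}y)$.

**Construction.** Let $d=\lceil100e^\lambda\rceil$. On input $\xi$, we build a list of increments. When the list is $v_1,\dots,v_j$, write

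$$w=\sum_{i\le j}v_i,\qquad Y=\prod_{i\le j}E_{j-i+1}(-v_i).$$

Older increments thus receive more accurate exponentials. Process the gaps and the distinct members of $P$ alternately, from left to right.

- For a gap, even an empty one, let $I$ consist of the gap and everything before it. Append $\pi_I(\xi Y-1)$.
- For a member $A$ of multiplicity $k$, compute $y=L_d(\chi_A(\xi))-\chi_A(w)$. Append $k$ copies of $(y/k)\delta_A$.

After the last gap, output $F_P(\xi)=w+L_q\big(\xi E_q(-w)\big)$.

**Degree.** We have $\deg v_{j+1}\le d+\sum_{i\le j}(j-i+1)\deg v_i$. Since $\sum_{r\ge1}r4^{-r}=4/9$, induction gives $\deg v_j\le4^jd$. There are at most $2|P|+1$ increments. Hence $\deg F_P\le q(1+qd\,4^{2|P|+1})$, which is within the stated bound.

**Accuracy.** Let $\|\xi-\mu\|\le e^{-2\lambda}/200$. Since $\|\mu^{-1}\|\le e^{\|\omega\|}\le e^{2\lambda}$, we can write $\xi=e^\theta$, where

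$$\theta=\omega+\log\big(1+\mu^{-1}(\xi-\mu)\big),\qquad\|\theta-\omega\|\le0.01 .$$

Thus $\theta$ has norm at most $0.02$ on each gap, and $|\theta(A)|\le0.02k$ at each member.

We claim that every increment has norm at most $0.1$. We also claim that for each gap, $w$ is supported in $I$, and $\|\pi_I\theta-w\|$ is at most $0.08$ before the gap is processed and at most $0.02$ afterwards. The hypothesis holds before the first gap, where $w=0$.

Consider a gap. By (3) and the bound on earlier increments, $Y=e^{-w}(1+\epsilon)$, with

$$\|\epsilon\|\le\exp\big(e^{0.1}(e^{0.1}-1.1)\big)-1\le0.006 .$$

With $x=\pi_I\theta-w$, the new increment is $v=\pi_I(e^x(1+\epsilon)-1)$. Therefore

$$\|v-x\|\le e^{0.08}-1.08+0.006\,e^{0.08}<0.02,\qquad\|v\|\le0.1 .$$

Consider the member $A$ that follows. Since $\chi_A(\mu)\in[e^{-\lambda},1]$, we have $|1-\chi_A(\xi)|\le1-e^{-\lambda}/2$. The principal logarithm of $\chi_A(\xi)$ is $\chi_A(\theta)$, whose imaginary part is at most $0.01$ in magnitude. So $L_d(\chi_A(\xi))$ is within $2e^\lambda/d\le0.02$ of $\chi_A(\theta)$.

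All proper subsets of $A$ lie in $I$, so $\chi_A(\theta)=\theta(A)+\chi_A(\pi_I\theta)$. Hence $|y-\theta(A)|\le0.04$. Each of the $k$ increments has norm at most $0.06$, and the error through $A$ is at most $0.06$. The next gap adds at most $0.02$, which proves the claim.

At the end, $x=\theta-w$ satisfies $\|x\|\le0.02$, and $\|w\|\le3\lambda\le q/10$. By (3), $\xi E_q(-w)=e^x(1+\epsilon')$ with $\|\epsilon'\|\le2^{-q}$. On the ball of radius $1/2$ about $1$, the polynomial $L_q$ is 2-Lipschitz and is within $2^{-q}$ of the logarithm. Thus $\|F_P(\xi)-\theta\|\le2^{2-q}$. Both conclusions follow, since $\theta=\omega$ when $\xi=\mu$. □

## C Proof of the Moment Bound

**Lemma C.1** (Dependence between columns). *Hash at most $N$ items, and let $g(X_1,\dots,X_\ell)$ satisfy $|g|\le1$. Suppose that in each of $r$ specified arguments, $g$ has mean zero under $\mu$ for all values of the other arguments. If $2\ell\sqrt N/(m-1)\le\tau\le1$, then $|\mathbb Eg|\le e\tau^r$.*

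*Proof.* Work in $\mathcal A^{\otimes\ell}$ with the $\ell_1$ norm. Let $a_{ij}$ be $(\delta_{A_i}-1)/m$ placed in factor $j$, and let $b_{ij}=\frac m{m-1}a_{ij}$. Idempotence gives $(1+a_{ij})(1-b_{ij})=1$ and $a_{ij}(1-b_{ij})=b_{ij}$.

The joint law of the columns is $\prod_i(1+\sum_ja_{ij})$, while $\mu^{\otimes\ell}=\prod_{i,j}(1+a_{ij})$. The joint law therefore equals

$$\mu^{\otimes\ell}\prod_i\Big(1+\sum_{S\subseteq[\ell],\,|S|\ge2}(-1)^{|S|}(1-|S|)\prod_{j\in S}b_{ij}\Big).$$

Expand the product. A term that involves no $b_{ij}$ for some specified column $j$ has $\mu$ in that factor, so it integrates $g$ to zero. Every other term has degree at least $r$ in the $b_{ij}$. Since $\ell\|b_{ij}\|/\tau\le N^{-1/2}$, these terms have total norm at most

$$\tau^r\Big(1+\sum_{k\ge2}\frac{k-1}{k!}N^{-k/2}\Big)^N\le\tau^r(1+1/N)^N\le e\tau^r.\qquad\square$$

*Proof of Lemma 4.3.* Expand $F(\mu+\zeta)=F(\mu)+\sum_{k=1}^DG_k(\zeta,\dots,\zeta)$, with each $G_k$ symmetric and $k$-linear. Substituting $\xi_j=\mu+(\xi_j-\mu)$ gives

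$$U[F]-F(\mu)=\sum_{k=1}^DU_k,$$

where $U_k$ is the average of $G_k(\xi_{j_1}-\mu,\dots,\xi_{j_k}-\mu)$ over distinct indices.

The coefficient of $z_1\cdots z_k$ in $F(\mu+\sum_lz_l\zeta_l)$ is $k!\,G_k(\zeta_1,\dots,\zeta_k)$. Cauchy's estimate on the polydisc $|z_l|\le\rho/(k\|\zeta_l\|)$ gives $\|G_k(\zeta_1,\dots,\zeta_k)\|\le(e/\rho)^k\prod_l\|\zeta_l\|$. Each term of $U_k$ thus has norm at most $h=(2eB/\rho)^k$.

Put $\ell=2pk$ and $\tau=4\ell\sqrt N/m$, so that $\tau\le aD\le1$ and $\ell\le m/4$. The quantity $\|\Pi U_k\|_2^{2p}$ is the average, over $2p$ independent random tuples of $k$ distinct indices, of a product of $p$ inner products. This product is bounded by $h^{2p}$.

Draw the $\ell$ indices in order. Each repeats an earlier one with conditional probability at most $\ell/(m-k)\le\tau^2$. If there are $r$ repeats, at least $\ell-2r$ indices occur exactly once. For each such index $j$, the product is linear in $\xi_j-\mu$. After averaging over the extra randomness, it has mean zero under $\mu$ in the argument $X_j$. Lemma C.1 now gives

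$$\mathbb E\|\Pi U_k\|_2^{2p}\le e\,h^{2p}\sum_r\binom\ell r\tau^{2r}\tau^{\max(\ell-2r,0)}\le e\,h^{2p}(2\tau)^\ell .$$

The $L^{2p}$ norm of $\|\Pi U_k\|_2$ is therefore at most $2(ak)^k\le2ak\,2^{1-k}$. These bounds sum to at most $8a$. □

## D Proofs of the Upper Bounds

*Proof of Theorem 4.4.* For small $c$, the hypothesis forces $m$ to be large. We may thus assume $m_0\le\sqrt m$, $\kappa'\le1.1/m$ and $\kappa'N\le\lambda$. Let $V'$ and $T'$ be the analogues of $V$ and $T$ for the items outside the pilot columns. By Markov's inequality, with probability at least $0.99$ there are at most $100m_0\Lambda$ pilot items. In that case $\|T-T'\|_\infty=O(\Lambda^2e^{2\Lambda})$.

**A good plan exists.** Sort all $u\le N$ items by signature and cut the list into batches of $b=\lceil m/1000\rceil$ items. There are at most $1000\Lambda$ complete batches. Fix one, and let $Y$ count the pilot columns whose only item belongs to it. Then

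$$\mathbb EY=m_0\frac bm\Big(1-\frac1m\Big)^{u-1}\ge10^5\Lambda,$$

$$\mathbb E[Y(Y-1)]\le\frac{m_0^2b^2}{m^2}\Big(1-\frac2m\Big)^{u-2}\le\frac{(\mathbb EY)^2}{(1-1/m)^2}.$$

Chebyshev's inequality gives $\Pr[Y=0]\le1/\mathbb EY+3/m$. So with probability at least $0.98$, every complete batch has an item that is alone in a pilot column.

Form $P^*\in\mathcal P$ from one such signature per complete batch and $\lceil100\lambda\rceil$ copies of $\emptyset$. A gap of $P^*$ contains no complete batch, so it has at most $2b$ items. A nonempty member of multiplicity $k$ is the signature of at most $(k+2)b\le3kb$ items. Since $3b\kappa'\le1/100$ and $|\kappa'V'(\emptyset)|\le\lambda$, the plan $P^*$ is good for $\kappa'V'$.

**Every pair containing it is accurate.** Condition on which items go to which pilot columns. This fixes $\mathcal P$, $P^*$ and $V'$. The other items are independent and uniform on the remaining $m'$ columns, each of which has law $e^{\kappa'V'}$.

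We have $\ln|\mathcal P|=O(\Lambda^2)$. Take $p=\lceil\ln|\mathcal P|\rceil+2$, $B=1$ and $\rho=e^{-2\lambda}/200$. For each $Q$, the plan $P^*+Q$ is good, and the parameters of Lemmas 4.2 and 4.3 are

$$D\le e^{O(\Lambda)}\ln^2m,\qquad a=O\big(\Lambda^{5/2}e^{2\Lambda}/\sqrt m\big).$$

For small $c$, this gives $aD\le1/2$. By Markov's inequality and a union bound, except with probability $|\mathcal P|e^{-2p}<0.02$,

$$\|\widehat T^{P^*Q}-T'\|_\infty\le r:=8e\,am+4\qquad\text{for all }Q\in\mathcal P .$$

**Selection.** Choosing $P=P^*$ shows that $\widehat T_t\le T'_t+r$. For every $P$, we also have $\max_Q\widehat T_t^{PQ}\ge\widehat T_t^{PP^*}\ge T'_t-r$. Hence $\|\widehat T-T'\|_\infty\le r$, and the total failure probability is at most $0.05$. □

*Proof of Corollary 5.1.* For each observed bit, take the signed measure with weight $(1+\eta)/(2\eta)$ on the observed value and $-(1-\eta)/(2\eta)$ on the other value. Let $\xi_j$ be the product of these measures over column $j$. It has conditional mean $\delta_{X_j}$ and norm $\eta^{-n}$.

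Take $F=L_q$ with $q=\lceil\log_2m\rceil$. Since $\|1-\mu\|\le1/4$, we have $\|F(\mu)-\kappa V\|\le1/m$. On the ball of radius $1/4$ about $\mu$, we have $\|F(\xi)-F(\mu)\|\le\ln2+\ln(4/3)<1$. Apply Lemma 4.3 with $p=1$, $B=\eta^{-n}$, $\rho=1/4$ and $m$ in place of $N$. The estimator is $\Pi U[F]/\kappa$. □

## E Proof of the Lower Bound

*Proof of Theorem 4.5.* Set

$$\Delta=\tfrac14\min(\Lambda,1),\qquad\lambda=\Lambda-2\Delta,\qquad r=\max(2,\lceil4\lambda\rceil),$$

$$\Gamma=\sqrt{(4\lambda)^r/r!},\qquad h=\min\{\Delta,\ \Gamma/(10\sqrt m)\}.$$

Let $\sigma_0$ and $\sigma_1$ be the law Binomial$(r,1/2)$ conditioned to be even and odd, respectively. Put $\sigma_\theta=(1-\theta)\sigma_0+\theta\sigma_1$ for $\theta\in[0,1]$. We identify measures on the integers with their generating functions, so that $\sigma_0-\sigma_1=2^{1-r}(1-x)^r$.

**The priors.** Create Poisson$(m\lambda)$ items of weight one, and Poisson$(mh)$ further items with independent weights drawn from $\sigma_\theta$. Discard the items of weight zero. The signature of an item of weight $k$ is the set of values of $k$ independent uniform draws from $[n]$. The expected number of items is at most $N-m\Delta$. By Chebyshev's inequality, there are at most $N$ items with probability at least $0.95$.

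The total weights in the $m$ columns are independent, with law

$$P_\theta=\exp\big(\lambda(x-1)+h(\sigma_\theta-1)\big).$$

Given these totals, the law of the columns does not depend on $\theta$.

**They are hard to distinguish.** Let $p_\lambda$ be the Poisson$(\lambda)$ law and $g=(x-1)^rp_\lambda=\partial_\lambda^rp_\lambda$. Differentiate the identity

$$\sum_k\frac{p_{\lambda+a}(k)\,p_{\lambda+b}(k)}{p_\lambda(k)}=e^{ab/\lambda}$$

$r$ times in each of $a$ and $b$ at zero. This gives $\sum_kg(k)^2/p_\lambda(k)=r!/\lambda^r$.

For the probability law $Q_\theta=\exp(h(\sigma_\theta-1))$, we have $P_\theta=p_\lambda*Q_\theta$ and $\partial_\theta P_\theta=\pm h2^{1-r}g*Q_\theta$. By Cauchy–Schwarz, $(g*Q_\theta)^2/(p_\lambda*Q_\theta)\le(g^2/p_\lambda)*Q_\theta$ pointwise. The Fisher information of $P_\theta$ is therefore at most $h^24^{1-r}r!/\lambda^r=4h^2/\Gamma^2$. Integrating over $\theta$, the total variation distance between the observations at $\theta=0$ and $\theta=1$ is at most $h\sqrt m/\Gamma\le0.1$.

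**Their counts differ.** Choose an even $t\ge2$ maximizing $\sigma_0(t)$, so that $\sigma_0(t)\ge c/\sqrt r$. Put $M=mh\sigma_0(t)$.

- If $\Lambda\le1$, then $r=2$, $\Gamma=\sqrt2\Lambda$ and $M=N/(10\sqrt{2m})$.
- If $\Lambda\ge1$, Stirling's formula gives $\Gamma=\Theta(\Lambda^{-1/4}e^{2\Lambda})$, so $M\ge c\Lambda^{-1/2}\min\{m,\Lambda^{-1/4}e^{2\Lambda}\sqrt m\}$.

In both cases, the hypotheses make $M$ larger than any prescribed constant once $C$ is large.

The draws of an item contain a repetition with probability at most $r^2/(2n)\le\sigma_0(t)/10$. Thus $T_t$ is Poisson, with mean at least $0.9M$ at $\theta=0$ and at most $0.1M$ at $\theta=1$. With probability at least $0.95$, it exceeds $0.8M$ in the first case and is below $0.2M$ in the second.

Suppose that an estimator had error at most $0.3M$ with probability $3/4$ on every admissible family. The event $\widehat T_t>M/2$ would then have probability at least $0.65$ at $\theta=0$ and at most $0.35$ at $\theta=1$. This contradicts the total variation bound, so $R(n,N,m)\ge0.3M$. □
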